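\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cl}{\overline{\mathcal{L}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks[4]

\begin{document}
\title{Prescribed-time control of controllable and observable analytic
nonholonomic systems by linear time-varying output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies prescribed-time control of analytic nonholonomic systems
on $\R^n$ whose driftless nominal part is controllable and observable. No
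normal form is assumed. It is shown that the memoryless law $u=K(t)y+v(t)$
can make the nominal system approximate the flow of any smooth vector field
on compact sets, even when $y$ is a scalar. Two smooth controllers are then
obtained. If the control vector fields grow at most linearly, one linear
controller, containing only a first-order output filter, drives every
initial state to zero at the prescribed time for every unknown drift of at
most linear growth. The drift need not be triangular or vanishing, and its
growth rate is not used. Bounded inputs cannot be guaranteed for this drift
class by any controller. Without growth conditions, and for drifts of known
size that vanish to sufficiently high order at the origin, a memoryless
linear controller drives both the states and the inputs to zero at the
prescribed time from any given ball. The results are illustrated on
chained systems and the nonholonomic integrator.
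\end{abstract}

\section{Introduction}

Nonholonomic systems describe wheeled vehicles, rolling bodies and many
other mechanisms with velocity constraints. Although typically
controllable, they cannot be stabilized by smooth time-invariant feedback
\cite{Brockett83}. Time dependence removes this obstruction. Every
controllable driftless system has a smooth periodic stabilizer
\cite{Coron92}. Constructive designs give exponential convergence
\cite{MPS99} and, recently, practical hyperexponential convergence
\cite{GHZ26}. When only an output is measured, local stabilization in small
time is possible by dynamic periodic feedback \cite{Coron94}, and
oscillatory laws can seek the minimum of an output \cite{Suttner}. These
general designs process the measurement nonlinearly.

Prescribed-time control asks for convergence at a time that is fixed in
advance, usually by means of gains that grow as this time approaches
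\cite{Song17}. Perturbed chained systems were treated in \cite{ZZJ23}.
Following the exponential design of \cite{Tian02}, Zhang, Zhou, Fan and Lam
\cite{ZZFL} showed that uncertain chained systems can be controlled
globally in prescribed time by output feedback that is smooth and
\emph{linear}, up to a feedforward term. Their argument uses the chained
form in an essential way. Once the first input is fixed, the remaining
nominal dynamics are linear, and a linear observer and controller apply.
This leaves the question of whether linear feedback succeeds only because
of that hidden linear system. There is reason to expect so. Even for linear
plants, stabilization by memoryless time-varying output feedback is
delicate \cite{Brockett99}, and a recent prescribed-time solution for
controllable and observable linear plants uses artificial delays
\cite{ZF26}.

In this paper, it will be shown that no hidden linear system is needed. For
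analytic nonholonomic systems, controllability and observability suffice.
Firstly, the Lie algebra generated by linear output feedback is proved to
be dense in the space of all vector fields. Secondly, approximate
contractions are concatenated to obtain global convergence. Finally,
contractions along arbitrarily short loops are constructed with polynomial
bounds on their gains, which makes the inputs vanish.

The contributions are threefold. Theorem \ref{th1} shows that the finitely
many entries of $K(t)$ and $v(t)$ suffice to approximate arbitrary flows.
The closest earlier results either allow arbitrary smooth functions of the
state as feedback \cite{AC09}, or verify the approximation property for
particular families of vector fields \cite{AS,CD25}. Theorem \ref{th2}
gives global prescribed-time convergence for vector fields of at most
linear growth. Compared with \cite{ZZFL}, it needs no chained form, no
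observer, no triangular structure of the drift and no bound on its growth
rate. Its inputs may be unbounded, which Proposition \ref{pr1} shows to be
unavoidable for this drift class. Theorem \ref{th3} gives semiglobal
convergence of both states and inputs by memoryless feedback, for drifts
that vanish to sufficiently high order. These are existence results. For
chained systems, \cite{ZZFL} obtains global convergence and vanishing
inputs together, with closed-form gains. That combination is not claimed
here for general systems.

\textbf{Notation:} $\Vert\cdot\Vert$ is the Euclidean or induced norm. For
vector fields $X,Y$ and a function $a$, $Xa$ is the Lie derivative,
$\mathrm{ad}_XY=[X,Y]=(DY)X-(DX)Y$, and $\ee^{sX}$ is the local flow. The
pullback by a local diffeomorphism is $\Phi^*X=(D\Phi)^{-1}X\circ\Phi$. A
function or vector field is \emph{flat} at a point if its Taylor series
there is zero.

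\section{Problem Statement and Preliminaries}

\subsection{Problem Statement}

Consider the uncertain system
\begin{equation}
\dot x=\sum_{i=1}^m u_if_i(x)+\phi(t,u,x),\quad y=h(x), \label{sys}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and $h(0)=0$. The drift $\phi$ is
unknown, measurable in $t$ and continuous in $(u,x)$. All statements
concern every Carath\'eodory solution. The system with $\phi=0$ is called
\emph{nominal}. Let $G=[f_1,\ldots,f_m]$, and let $\mathcal O$ be the span
of the functions $f_{i_1}\cdots f_{i_k}h_j$, $k\ge0$.

\begin{assumption}\label{as}
The maps $f_i$ and $h$ are real analytic on $\R^n$, and:
\begin{enumerate}
\item[(a)] the $f_i$ and their iterated brackets span $\R^n$ at every
point;
\item[(b)] the functions in $\mathcal O$ separate points, and their
differentials have rank $n$ at every point;
\item[(c)] $\mathrm{rank}\,G(x)<n$ for some $x$.
\end{enumerate}
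\end{assumption}

Conditions (a) and (b) are the standard controllability and observability
conditions \cite{HK77}. Condition (c) says that the system is nonholonomic,
and holds whenever $m<n$. Together, (a) and (c) imply $n\ge2$.

The admissible controllers are the memoryless law
\begin{equation}
u=K(t)y+v(t) \label{static}
\end{equation}
and its filtered version
\begin{equation}
\dot\xi=\ell(t)(y-\xi),\quad u=K(t)\xi+v(t), \label{filter}
\end{equation}
where $K$, $v$ and the scalar $\ell\ge0$ are smooth on $[0,T)$. As in
\cite{ZZFL}, the word linear allows a feedforward term. The origin
therefore need not be a closed-loop equilibrium, and the objective is
convergence.

\begin{problem}\label{pb1}
Given $T>0$, find a linear controller such that $x(t)\to0$ as $t\to T$ for
all initial conditions and all drifts of at most linear growth.
\end{problem}

\begin{problem}\label{pb2}
Given $T>0$ and $R>0$, find a controller (\ref{static}) such that
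$x(t)\to0$ and $u(t)\to0$ as $t\to T$ whenever $\Vert x(0)\Vert\le R$.
\end{problem}

\subsection{Preliminaries}

Under (\ref{static}), the nominal system is driven along the vector fields
$f_i$ and $h_jf_i$. Denote the real Lie algebra that they generate by
\[
\Lie=\mathrm{Lie}\{f_i,\ h_jf_i:\ 1\le i\le m,\ 1\le j\le p\}.
\]
For a closed ball $\Omega$, possibly in an analytic chart, let $\cl_\Omega$
be the closure of $\Lie$ in $C^\infty(\Omega,\R^n)$. It is a Lie algebra.
Since spaces of finite jets are finite dimensional, $\Lie$ and $\cl_\Omega$
have the same finite jets at each point of $\Omega$.

\subsubsection{Some properties of flows}

\begin{lemma}\label{pull}
Let $Y_1,\ldots,Y_k\in\Lie$ and
$\Psi_\theta=\ee^{\theta_kY_k}\circ\cdots\circ\ee^{\theta_1Y_1}$. For all
sufficiently small $\theta\in\R^k$, one has
$\Psi_\theta^*\Lie\subset\cl_\Omega$.
\end{lemma}

\begin{pf}
Let $\theta$ range over a ball about zero on which $\Psi_\theta$ is defined
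near $\Omega$. Let $X\in\Lie$, and let $\mu$ be a continuous linear
functional on $C^\infty(\Omega,\R^n)$ that annihilates $\Lie$. Since
$\Psi_\theta^*X$ is jointly analytic in $(\theta,x)$, the function
$\mu(\Psi_\theta^*X)$ is analytic in $\theta$. Its derivatives at zero are
\[
\mu\left(\mathrm{ad}_{Y_1}^{j_1}\cdots\mathrm{ad}_{Y_k}^{j_k}X\right)=0.
\]
It thus vanishes on the ball, and the Hahn--Banach theorem gives the claim.
\end{pf}

Write $\Phi_\theta$ for this composition when $Y_1,Y_2,\ldots$ is the
periodic sequence $f_1,\ldots,f_m,f_1,\ldots$. Appending zeros to $\theta$
does not change $\Phi_\theta$. A scalar analytic expression in
$\Phi_\theta$ is called \emph{nontrivial} if its germ at $\theta=0$ is
nonzero for all large $k$. A product of nontrivial expressions is
nontrivial. For a fixed point $x^\circ$, define the columns and rows
\begin{equation}
b_i(\theta)=(\Phi_\theta^*f_i)(x^\circ),\quad
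c_j(\theta)=\dd(h_j\circ\Phi_\theta)(x^\circ). \label{bc}
\end{equation}

\begin{lemma}\label{words}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item If $a\not\equiv0$ is analytic on $\R^n$, then
$a(\Phi_\theta x^\circ)$ is nontrivial.
\item If $x'\ne x^\circ$, then
$h_j(\Phi_\theta x^\circ)-h_j(\Phi_\theta x')$ is nontrivial for some $j$.
\item For any nonzero row $\zeta$ and nonzero column $\nu$,
$(\zeta b_i(\theta))(c_j(\theta)\nu)$ is nontrivial for some $i,j$.
\item There are $i,l,j$ and a nontrivial expression such that, wherever it
is nonzero, $b_i(\theta)$ and $b_l(\theta)$ are independent and
$c_j(\theta)b_i(\theta)\ne0$.
\end{enumerate}
\end{lemma}

\begin{pf}
For large $k$, any given iterated Lie derivative of $a$ along the $f_i$ is
a derivative of $a\circ\Phi_\theta$ at $\theta=0$. If all of them vanish at
$x^\circ$, so do all iterated derivatives along brackets. By (a), $a$ is
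then flat at $x^\circ$, hence zero. This proves 1). The same observation
and (b) give 2) and the nontriviality of some $c_j\nu$. The derivatives of
the $b_i$ at zero include all iterated brackets at $x^\circ$, so (a) gives
the nontriviality of some $\zeta b_i$. This proves 3).

By (b), $h$ is not constant, so $f_ih_j\not\equiv0$ for some $i,j$ by (a).
For some $l$, a $2\times2$ minor of $[f_i\ f_l]$ is not identically zero.
Otherwise all brackets would be parallel to $f_i$ wherever $f_i\ne0$,
contrary to (a) and $n\ge2$. Since $c_jb_i=(f_ih_j)(\Phi_\theta x^\circ)$,
applying 1) to the product of $f_ih_j$ and this minor proves 4).
\end{pf}

\subsubsection{A property of rank-one matrices}

The next lemma is in the spirit of McLaughlin's theorem on groups generated
by transvections \cite{McL67}. It will be used over two different fields.
Let $\F$ be an ordered field and $\Gamma$ a subgroup of $GL_n(\F)$. A pair
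$(b,c)$ of a column and a row is called \emph{free} if
$I+\lambda bc\in\Gamma$ for every $\lambda\in\F$ with $1+\lambda cb>0$.

\begin{lemma}\label{rank}
Assume that:
\begin{enumerate}
\item[(i)] for any nonzero row $\zeta$ and nonzero column $\nu$, some free
pair $(b,c)$ satisfies $(\zeta b)(c\nu)\ne0$;
\item[(ii)] there are free pairs $(b_1,c_0)$ and $(b_2,c_0)$ with $b_1,b_2$
independent and $c_0b_1\ne0$.
\end{enumerate}
Then every pair is free. In particular, $\Gamma$ contains every matrix with
positive determinant.
\end{lemma}

\begin{pf}
The set $\mathcal B(c)=\{b:(b,c)\text{ is free}\}$ is closed under scaling.
Let $b,b'\in\mathcal B(c)$ with $1+c(b+b')>0$. After exchanging them if
necessary, $1+cb>0$, and
\[
I+(b+b')c=\left(I+\frac{b'c}{1+cb}\right)(I+bc)\in\Gamma .
\]
Hence $\mathcal B(c)$ is a subspace. By transposition, so is
$\{c:(b,c)\text{ is free}\}$. Also, if $(b,c)$ is free and $M\in\Gamma$,
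then $(Mb,cM^{-1})$ is free. For two free pairs $(b,c)$ and $(b',c')$,
these facts give
\begin{equation}
cb'=0,\ c'b\ne0\ \Longrightarrow\ (b',c)\text{ is free}. \label{rule}
\end{equation}
Indeed, $M=I+\lambda bc\in\Gamma$ with $\lambda\ne0$ fixes $b'$, and
$c'M^{-1}-c'$ is a nonzero multiple of $c$.

Suppose that $\mathcal B=\mathcal B(c_0)\ne\F^n$. By (ii), there is a
nonzero $\nu\in\mathcal B$ with $c_0\nu=0$. By (i), there is a free pair
$(b',c')$ with $b'\notin\mathcal B$ and $c'\nu\ne0$. Rule (\ref{rule}) for
$(\nu,c_0)$ and $(b',c')$ forces $c_0b'\ne0$. Put
\[
\beta=b_1-\frac{c'b_1}{c'\nu}\nu\in\mathcal B,\quad
b''=b'-\frac{c_0b'}{c_0b_1}\beta ,
\]
so that $c'\beta=0$ and $c_0b''=0$. Rule (\ref{rule}) for $(b',c')$ and
$(\beta,c_0)$ shows that $(\beta,c')$ is free, and hence so is $(b'',c')$.
Rule (\ref{rule}) for $(\nu,c_0)$ and $(b'',c')$ now gives
$b''\in\mathcal B$. Then $b'\in\mathcal B$, a contradiction.

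Therefore $\mathcal C=\{c:\mathcal B(c)=\F^n\}$ is a nonzero
$\Gamma$-invariant subspace. If it were proper, we could take a nonzero
$\zeta\in\mathcal C$ and a nonzero $\nu$ annihilated by $\mathcal C$. The
pair in (i) would give $\zeta(I+\lambda bc)\nu\ne0$ for $\lambda\neq0$,
contradicting invariance. So every pair is free. In particular, $\Gamma$
contains all elementary transvections and positive diagonal matrices, and
these generate the matrices with positive determinant.
\end{pf}

\subsubsection{A multiplication property of $\Lie$}

Nonholonomy enters through the following lemma. Identity (\ref{cas}) in its
proof is a case of a Wronskian identity for vector fields on a line, known
from Razmyslov's work \cite{Raz94}.

\begin{lemma}\label{mult}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item There are $f\in\mathrm{span}_\R\{f_i\}$ and
$\eta\in\mathrm{span}_\R\{h_j\}$ with
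$\dd(f\eta)\wedge\dd\eta\not\equiv0$.
\item There are a nonconstant analytic function $g$ on $\R^n$ and a vector
field $X\not\equiv0$ with $g^kX\in\Lie$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Suppose that 1) fails. Discard the constant $h_j$, and work near a point at
which all remaining $\dd h_j$ are nonzero. There each $f_ih_j$ is a
function of $h_j$, and hence so is every iterated Lie derivative of $h_j$.
By (b), some $n$ of the $h_j$ form local coordinates $z$. Taking for $\eta$
an arbitrary linear function of $z$ shows that, in these coordinates, every
nonzero row is a left eigenvector of $Df_i(z)$. Thus $Df_i=a_i(z)I$. The
$l$th component of $f_i$ then depends only on $z_l$, and so does $a_i$, for
every $l$. Since $n\ge2$, $a_i$ is constant. Consequently
$[f_i,f_l]=a_lf_i-a_if_l$ locally, and everywhere by analyticity. Now (a)
contradicts (c). This proves 1).

Take $f,\eta$ as in 1), and write $a'=fa$. Since $[af,bf]=(ab'-a'b)f$, the
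space $\mathcal A=\{a\text{ analytic}:af\in\Lie\}$ contains $1,\eta,\eta'$.
It is invariant under the operators
\[
A_0a=a',\quad A_1a=\eta a'-\eta'a,\quad A_2a=\eta'a'-\eta''a.
\]
Direct calculation gives
\begin{align*}
A_0[A_1,A_2]a&=(\eta\eta''-\eta'^2)a''+(\eta''^2-\eta\eta'''')a,\\
A_1[A_2,A_0]a&=-\eta\eta''a''+\eta'\eta''a'+(\eta\eta''''-\eta'\eta''')a,\\
A_2^2a&=\eta'^2a''-\eta'\eta''a'+(\eta''^2-\eta'\eta''')a.
\end{align*}
With $w=\eta''^2-\eta'\eta'''$, the sum is
\begin{equation}
\left(A_0[A_1,A_2]+A_1[A_2,A_0]+A_2^2\right)a=2wa. \label{cas}
\end{equation}
Hence $w\mathcal A\subset\mathcal A$. If $w$ is not constant, take $g=w$
and $X=f$.

If $w$ is constant, then $w'=\eta''\eta'''-\eta'\eta''''=0$. On the dense
open set $\{\eta'\ne0\}$, the functions
\[
g_2=\frac{\eta'''}{\eta'},\quad g_1=\eta''-g_2\eta,\quad
g_0=\eta'^2-g_2\eta^2-2g_1\eta
\]
therefore satisfy $g_2'=g_1'=g_0'=0$. Multiplication by each of them
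commutes with $A_0$ and $A_1$. Moreover, $A_1\eta'=-g_1\eta-g_0$ and
\[
A_0^2\eta'=g_2\eta',\quad A_1A_0\eta'=-g_1\eta',\quad
A_1^2\eta'=g_0\eta'.
\]
By iteration, every $g_l^k\eta'$ extends to an element of $\mathcal A$. The
ring of analytic germs at a point has unique factorization. Every power of
the reduced denominator of $g_l$ divides the nonzero germ $\eta'$, so this
denominator is a unit. Thus $g_l$ extends analytically to $\R^n$. If all
three $g_l$ were constant, then $\eta'^2$ would be a polynomial in $\eta$,
contradicting 1). Take a nonconstant one as $g$, and $X=\eta'f$.
\end{pf}

\section{Approximation by Linear Output Feedback}

A \emph{maneuver} is a pair of smooth functions $K(s)\in\R^{m\times p}$ and
$v(s)\in\R^m$ with compact support in $(0,1)$. Its closed loop with a
disturbance $d$ is
\begin{equation}
\frac{\dd x}{\dd s}=G(x)\left(K(s)h(x)+v(s)\right)+d(s). \label{man}
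\end{equation}

\begin{theorem}\label{th1}
Suppose that Assumption \ref{as} holds. Then $\Lie$ is dense in
$C^\infty(\Omega,\R^n)$ for every closed ball $\Omega\subset\R^n$.
Moreover, let $Y$ be a smooth vector field whose trajectories from a
compact set $S$ exist on $[0,1]$, and let $\varepsilon>0$. Then there is a
maneuver such that, for $d=0$ and all $x(0)\in S$,
\begin{equation}
\Vert x(s)-\ee^{sY}(x(0))\Vert\le\varepsilon,\quad s\in[0,1]. \label{track}
\end{equation}
\end{theorem}

\begin{pf}
Fix an interior point $x^\circ$ of $\Omega$.

\emph{Step 1: linear parts.} The set
\[
\mathfrak h=\{DX(x^\circ):X\in\Lie,\ X(x^\circ)=0\}
\]
is a matrix Lie algebra. Let $\Gamma$ be its connected Lie group. By Lemma
\ref{pull}, for small $\theta$ the field
\[
\Phi_\theta^*\big((h_j-h_j(\Phi_\theta x^\circ))f_i\big)
\]
belongs to $\cl_\Omega$. It vanishes at $x^\circ$ and has Jacobian
$b_i(\theta)c_j(\theta)$ there, so this matrix lies in $\mathfrak h$. The
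matrices $\exp(\gamma bc)$, $\gamma\in\R$, are exactly the $I+\lambda bc$
with $1+\lambda cb>0$. Hence the pairs (\ref{bc}) are free. Lemmas
\ref{words} and \ref{rank}, with $\F=\R$, show that $\Gamma$ contains all
matrices with positive determinant. Therefore
$\mathfrak h=\R^{n\times n}$.

\emph{Step 2: local density.} Choose $E\in\Lie$ with $E(x^\circ)=0$ and
$DE(x^\circ)=I$. By Poincar\'e's theorem \cite{Arnold}, an analytic field
with this linear part is analytically linearizable. So
$E=\sum z_i\partial_i$ in coordinates $z$ centered at $x^\circ$. Let $U$ be
a small closed ball about $z=0$, contained in the interior of $\Omega$.

For $X\in\Lie$, put $X^s(z)=X(sz)$. This is analytic in $(s,z)$ near
$[0,1]\times U$, and
\[
(s\partial_s)^kX^s\big|_{s=1}=(1+\mathrm{ad}_E)^kX\in\Lie .
\]
As in Lemma \ref{pull}, it follows that $X^s\in\cl_U$ for all $s\in[0,1]$.
Differentiating at $s=0$ shows that every homogeneous Taylor component of
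$X$ lies in $\cl_U$.

Let $\mathcal P^k$ be the space of fields whose components are homogeneous
polynomials of degree $k$, and let $\mathfrak g^k=\mathcal P^k\cap\cl_U$.
By (a) and Step 1, $\mathfrak g^0=\mathcal P^0$ and
$\mathfrak g^1=\mathcal P^1$. Thus partial derivatives map $\mathfrak g^k$
into $\mathfrak g^{k-1}$, and $\mathfrak g^k$ is a
$\mathfrak{gl}_n$-module. We now argue as in the classical theory of
transitive Lie algebras \cite{SS65}. For $k\ge2$, Pieri's rule \cite{FH}
splits $\mathcal P^k$ into two nonisomorphic irreducible modules: the
divergence-free fields $\mathcal S^k$ and the polynomial multiples
$\mathcal R^k$ of $E$. So $\mathfrak g^k$ is one of $0$, $\mathcal S^k$,
$\mathcal R^k$ and $\mathcal P^k$.

If $\mathfrak g^2\subset\mathcal S^2$, differentiation gives
$\mathfrak g^k\subset\mathcal S^k$ for all $k\ge2$. Every element of $\Lie$
then has constant divergence in the coordinates $z$. This makes
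\[
f\eta=\mathrm{div}(\eta f)-\eta\,\mathrm{div}f
\]
an affine function of $\eta$, contrary to Lemma \ref{mult}. Hence
$\mathcal R^2\subset\mathfrak g^2$.

If $\mathfrak g^3=0$, then $\mathfrak g^k=0$ for all $k\ge3$, so $\Lie$ is
finite dimensional by analyticity. This is impossible, because the fields
$g^kX$ of Lemma \ref{mult} are independent. So $\mathfrak g^3$ contains
$z_1^3\partial_2$ or $z_1^2E$. Their $z_1$-derivatives are
$3z_1^2\partial_2$ and $2z_1E+z_1^2\partial_1$, and neither lies in
$\mathcal R^2$. Therefore $\mathfrak g^2=\mathcal P^2$.

Finally, if $\mathfrak g^k=\mathcal P^k$ with $k\ge2$, then
$\mathfrak g^{k+1}$ contains
\begin{align*}
[z_1^2\partial_1,z_1^k\partial_2]&=kz_1^{k+1}\partial_2\in\mathcal S^{k+1},\\
{}[z_1^k\partial_2,z_2^2\partial_2]&=2z_1^kz_2\partial_2\notin\mathcal S^{k+1},
\end{align*}
and so equals $\mathcal P^{k+1}$. All polynomial fields thus lie in
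$\cl_U$, which gives $\cl_U=C^\infty(U,\R^n)$. In particular, $\Lie$
realizes every finite jet at $x^\circ$.

\emph{Step 3: fields with small support.} Call an ideal of $\cl_\Omega$
\emph{full} if it has an element that is not flat at $x^\circ$. A bracket
with a suitable element of $\Lie$ lowers a positive vanishing order by one.
So a full ideal contains some $Z$ with $Z(x^\circ)\ne0$. In a flow box of
$Z$, the map $Y\mapsto[Z,Y]$ is a partial derivative, and is onto. Hence a
full ideal realizes every finite jet at $x^\circ$. Since
$[\mathcal I_1,\mathcal I_2]\subset\mathcal I_1\cap\mathcal I_2$, a finite
intersection of full ideals is full.

Let $x'\in\Omega\setminus\{x^\circ\}$, and take $g,X$ from Lemma
\ref{mult}. By (a), $f_ig\not\equiv0$ for some $i$. Lemma \ref{words}
provides $j$ and arbitrarily small $\theta$ with
\[
(f_ig)(\Phi_\theta x^\circ)\ne0,\quad
h_j(\Phi_\theta x^\circ)\ne h_j(\Phi_\theta x').
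\]
For at least one of $Y=f_i$ and $Y=h_jf_i$, the function $Yg$ then takes
different values at $\Phi_\theta x^\circ$ and $\Phi_\theta x'$. So, for a
suitable small $s$, the map $\Psi=\ee^{sY}\circ\Phi_\theta$ satisfies
$g(\Psi x^\circ)\ne g(\Psi x')$.

By Lemma \ref{pull}, $(g\circ\Psi)^k\Psi^*X\in\cl_\Omega$ for all $k$.
Polynomial approximation gives $\chi(g\circ\Psi)\Psi^*X\in\cl_\Omega$ for
every smooth $\chi$. Choose $\chi=1$ near $g(\Psi x^\circ)$ and $\chi=0$
near $g(\Psi x')$. The resulting field vanishes on a neighborhood of $x'$.
It is not flat at $x^\circ$, since $X$ is analytic and nonzero. The ideal
of all elements vanishing on that neighborhood is therefore full.

Let $U'$ be the concentric ball with half the radius of $U$. Finitely many
of these neighborhoods cover $\Omega\setminus\mathrm{int}\,U'$. Hence the
ideal $\mathcal J$ of elements of $\cl_\Omega$ supported in $U'$ is full.

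\emph{Step 4: global density.} Let $Z\in\mathcal J$ and let $Y$ be any
smooth field. Approximating $Y$ on $U$ by elements of $\Lie$ gives
$[Z,Y]\in\mathcal J$. Thus $\mathcal J$ is an ideal of the algebra of all
smooth fields, and we can argue as in \cite{SP54}. Choose $Z\in\mathcal J$
with $Z(x^\circ)\ne0$ and a small flow box $V\ni x^\circ$. Every smooth
field agrees on $V$ with some $[Z,Y]\in\mathcal J$. Consequently
$[Y_1,Y_2]\in\mathcal J$ whenever $Y_2$ is compactly supported in $V$. For
a function $a$ compactly supported in $V$ and $i\ne j$,
\[
a\partial_j=[\partial_i,z_ia\partial_j]-[z_i\partial_i,a\partial_j]
\in\mathcal J .
\]
Since $x^\circ$ was arbitrary, a partition of unity shows that $\cl_\Omega$
contains every field supported in the interior of $\Omega$. Applying this
to a larger ball proves density on $\Omega$.

\emph{Step 5: flows.} This step is standard; compare \cite{AS}. Let
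$\mathcal W$ be the set of smooth fields all of whose real multiples have
the approximation property (\ref{track}), with piecewise constant $K$ and
$v$. It contains $f_i$ and $h_jf_i$. As $J\to\infty$,
\begin{gather*}
\big(\ee^{Y/J}\circ\ee^{X/J}\big)^J\to\ee^{X+Y},\\
\big(\ee^{-Y/\sqrt J}\circ\ee^{-X/\sqrt J}\circ
\ee^{Y/\sqrt J}\circ\ee^{X/\sqrt J}\big)^J\to\ee^{[X,Y]}.
\end{gather*}
The corresponding paths also converge, uniformly on compact sets from which
the limit flow exists on $[0,1]$. For $X,Y\in\mathcal W$, fix a large $J$
and approximate each of the finitely many factors. This shows that
$\mathcal W$ is a Lie algebra, so $\Lie\subset\mathcal W$. By density and
Gronwall's inequality, $\mathcal W$ contains every smooth field. Finally,
an $L^1$-small smoothing of $K$ and $v$ produces a maneuver and changes the
trajectories arbitrarily little.
\end{pf}

Condition (c) cannot be dropped from Theorem \ref{th1}. For $\dot x=u$ and
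$y=x$, every closed-loop flow is affine. Only the following consequence of
the theorem will be used below.

\begin{lemma}\label{contract}
Suppose that Assumption \ref{as} holds. For any $R,\varepsilon>0$, there
are a maneuver and $\delta>0$ with the following property. If
$\Vert x(0)\Vert\le R$, and $\Vert d(s)\Vert\le\delta$ whenever
$\Vert x(s)\Vert\le R+\varepsilon$, then the solution of (\ref{man})
satisfies
\begin{equation}
\max_{0\le s\le1}\Vert x(s)\Vert\le\Vert x(0)\Vert+\varepsilon,\quad
\Vert x(1)\Vert\le\varepsilon. \label{con}
\end{equation}
\end{lemma}

\begin{pf}
Apply Theorem \ref{th1} with accuracy $\varepsilon/4$ to $Y=-\gamma x$,
where $\gamma>0$ and $\ee^{-\gamma}R\le\varepsilon/4$. By Gronwall's
inequality, a sufficiently small $\delta$ changes these trajectories by at
most $\varepsilon/4$.
\end{pf}

To \emph{run} a maneuver on $[t_*,t_*+\tau]$ means to apply
\[
u=\tau^{-1}\left(K(s)y+v(s)\right),\quad s=(t-t_*)/\tau .
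\]
System (\ref{sys}) then becomes (\ref{man}) with $d=\tau\phi$. Successive
maneuvers join smoothly. From now on, $t_k=T(1-2^{-k})$ and
$\tau_k=t_{k+1}-t_k$.

\section{Global Output Feedback}

The following theorem solves Problem \ref{pb1}.

\begin{theorem}\label{th2}
Suppose that Assumption \ref{as} holds and that
$\Vert G(x)\Vert\le C(1+\Vert x\Vert)$ for some $C$. Let $T>0$, and let
$\sigma:[0,T)\to(0,\infty)$ be continuous. Then there is a controller
(\ref{filter}) with the following property. For every drift satisfying
\begin{equation}
\Vert\phi(t,u,x)\Vert\le\kappa(1+\Vert x\Vert) \label{growth}
\end{equation}
with some unknown $\kappa$, and for every $x(0)$ and $\xi(0)$, the
solutions exist on $[0,T)$ and satisfy
\[
\lim_{t\to T}x(t)=0,\quad\lim_{t\to T}\xi(t)=0.
\]
Each solution also satisfies $\Vert x(t)\Vert\le\sigma(t)$ for all $t$
sufficiently close to $T$. If in addition
\begin{equation}
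\Vert G(x)\Vert\,\Vert h(x)\Vert\le C(1+\Vert x\Vert), \label{Gh}
\end{equation}
then a memoryless controller (\ref{static}) gives the same conclusions
for $x$.
\end{theorem}

\begin{pf}
Choose a decreasing sequence $\varepsilon_k\to0$ in $(0,1]$ such that
$2\varepsilon_k\le\sigma$ on $[0,t_{k+2}]$.

Assume (\ref{Gh}) first. Suppose that the controller has been defined on
$[0,t_k]$. The closed loop has linear growth there. So all solutions exist,
and some $R_k\ge1$ bounds $\Vert x(t_k)\Vert$ whenever
$\Vert x(0)\Vert\le k$ and $\kappa\le k$. Take the maneuver and the margin
$\delta_k$ given by Lemma \ref{contract} for $(R_k,\varepsilon_k)$. Divide
$[t_k,t_{k+1}]$ into equal intervals whose length $\tau$ satisfies
\begin{equation}
\tau k(2+R_k)\le\delta_k, \label{fast}
\end{equation}
and run this maneuver on each of them. By induction, this defines smooth
$K$ and $v$ on $[0,T)$.

Fix a solution, and let $k\ge\max\{\kappa,\Vert x(0)\Vert\}$. By
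(\ref{fast}) and $\varepsilon_k\le R_k$, estimate (\ref{con}) applies to
every run in $[t_k,t_{k+1}]$. Hence
$\Vert x(t_{k+1})\Vert\le\varepsilon_k$. Applying (\ref{con}) on the next
interval gives
\[
\Vert x(t)\Vert\le\varepsilon_k+\varepsilon_{k+1}\le\sigma(t),\quad
t\in[t_{k+1},t_{k+2}].
\]
This proves the memoryless case.

Without (\ref{Gh}), memoryless feedback may cause finite escape from large
initial states. The filter avoids this by separating measurement from
motion. Given $R$, $\varepsilon\le1$ and
$R'\ge\max_{\Vert x\Vert\le R+1}\Vert h(x)\Vert$, we construct a filtered
maneuver for which Lemma \ref{contract} holds whenever
$\Vert\xi(0)\Vert\le R'$. Note that $\xi$ is a convex combination of
$\xi(0)$ and past outputs. So $\Vert\xi\Vert\le R'$ as long as
$\Vert x\Vert\le R+1$.

Take the maneuver of Lemma \ref{contract} for $(R,\varepsilon/2)$, and cut
it into $J$ equal pieces. On each piece, set $\ell=0$ and replace $y$ by
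$\xi$. Before each piece, insert a pause with $K=0$ and $v=0$, in which
$\ell$ is a smooth bump whose integral $\Lambda\ge1$ satisfies
$2R'\ee^{-\Lambda}\le1/J$. In the nominal system, $x$ rests during the
pause, which ends with $\Vert\xi-y\Vert\le1/J$. On the following piece,
$\Vert\xi-y\Vert=O(1/J)$ as long as $\Vert x\Vert\le R+1$, since the speed
is bounded independently of $J$. Thus the replacement acts as a disturbance
$GK(\xi-y)=O(1/J)$. For large $J$, (\ref{con}) holds with $\varepsilon/2$.

Reparametrize each piece by a time change whose derivative is flat at both
ends, and compress the whole sequence into the interior of $[0,1]$. The
coefficients become smooth, and the nominal paths are unchanged. Gronwall's
inequality then gives a margin $\delta>0$ for which (\ref{con}) holds with
$\varepsilon$.

Now repeat the induction with these filtered maneuvers. Each $[0,t_k]$
consists of finitely many intervals of two kinds. On the first kind, $u=0$,
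so $x$ is bounded by (\ref{growth}), and then so is $\xi$. On the second
kind, $\xi$ is constant, so $u$ is bounded, and then so is $x$. These
bounds are uniform over $\Vert x(0)\Vert,\Vert\xi(0)\Vert,\kappa\le k$, and
they provide $R_k$ and $R_k'$. The estimates for $x$ follow as before.
Finally, $y(t)\to0$ and $\int_0^T\ell\,\dd t=\infty$ imply $\xi(t)\to0$.
\end{pf}

Condition (\ref{Gh}) holds if $G$ is bounded and $y=x$. It also holds for
any bounded output, such as that of a saturating sensor. Theorem \ref{th2}
gives no bound on the input, and the next result shows that none is
possible for the drift class (\ref{growth}).

\begin{proposition}\label{pr1}
Let $\mathrm{rank}\,G(0)<n$ and $\kappa>0$. Suppose that a causal
controller, linear or not, drives a given initial state to zero at time $T$
for every measurable drift $\phi(t)$ with $\Vert\phi(t)\Vert\le\kappa$.
Then its input is unbounded for one of these drifts.
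\end{proposition}

\begin{pf}
Take a unit row $\zeta$ with $\zeta G(0)=0$, and put $s_k=T(1-4^{-k})$.
Define recursively $\phi=\kappa\iota_k\zeta^{\mathrm T}$ on
$[s_k,s_{k+1})$, where the sign $\iota_k=\pm1$ satisfies
$\iota_k\zeta x(s_k)\ge0$. If $u$ were bounded, then $x(t)=O(T-t)$, and
hence $\zeta G(x)u=O(T-t)$. Integration over $[s_k,T)$ would give
\[
0\ge\kappa\left(\tfrac34-\tfrac14\right)(T-s_k)-O\big((T-s_k)^2\big),
\]
which is false for large $k$.
\end{pf}

\section{Memoryless Feedback with Vanishing Inputs}

Lemma \ref{contract} does not bound the input effort, so it cannot by
itself solve Problem \ref{pb2}. We use short loops based at the origin and
linearize along them, as in Coron's return method \cite{Coron92}. The gains
must be kept under control as the loops shrink. This is done by applying
Lemma \ref{rank} over a field of functions of the loop size.

\begin{theorem}\label{th3}
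Suppose that Assumption \ref{as} holds. There is an integer $N$, depending
only on $f_1,\ldots,f_m$ and $h$, with the following property. For any
$T,R,\kappa>0$, $\varepsilon\in(0,1]$ and $\alpha>1$, there are a
controller (\ref{static}) and a constant $C$ such that, whenever
\begin{equation}
\Vert\phi(t,u,x)\Vert\le\kappa\Vert x\Vert^N
\quad\text{for }\Vert x\Vert\le R+1, \label{high}
\end{equation}
every solution with $\Vert x(0)\Vert\le R$ exists on $[0,T)$ and satisfies
\begin{align}
\Vert x(t)\Vert&\le\min\{\Vert x(0)\Vert+\varepsilon,\ C(T-t)^\alpha\},
\label{X}\\
\Vert u(t)\Vert&\le C(T-t)^{\alpha-1}. \label{U}
\end{align}
Moreover, $\Vert K(t)\Vert+\Vert v(t)\Vert\le C(T-t)^{-\alpha N}$. In
particular, Problem \ref{pb2} is solved for the nominal system and for the
drifts (\ref{high}).
\end{theorem}

\begin{pf}
\emph{Step 1: a group of short loops.} Let $\F$ be the field of germs at
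$\rho=0$ of real meromorphic functions, ordered by their sign for small
$\rho>0$. Every element of $\F$ is bounded by a power of $1/\rho$.

A family of maneuvers $(K_\rho,v_\rho)$, defined for small $\rho>0$, is
called a \emph{short loop} if, for some $C$ and some integer $q\ge1$:
\begin{enumerate}
\item the nominal trajectory $\bar x_\rho$ from zero returns to zero at
$s=1$, and its input $\bar u_\rho=K_\rho h(\bar x_\rho)+v_\rho$ satisfies
$\Vert\bar u_\rho(s)\Vert\le C\rho$;
\item $K_\rho(s)$, $W_\rho(s)$ and $W_\rho(s)^{-1}$ have norms at most
$\rho^{-q}$, where $W_\rho$ is the fundamental matrix of the closed loop
linearized along $\bar x_\rho$, with $W_\rho(0)=I$.
\end{enumerate}
The first property implies $\bar x_\rho=O(\rho)$. Let $\Gamma$ be the set
of matrices in $GL_n(\F)$ that equal $W_\rho(1)$ for some short loop.
Concatenation of two loops multiplies these matrices. Replacing
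$(K_\rho,v_\rho)(s)$ by $-(K_\rho,v_\rho)(1-s)$ inverts the matrix. Hence
$\Gamma$ is a group.

\emph{Step 2: free pairs.} Take $x^\circ=0$ in (\ref{bc}), fix
$\theta\in\R^k$, and put $b=b_i(\rho\theta)$ and $c=c_j(\rho\theta)$. We
claim that $(b,c)$ is free. Given $\lambda\in\F$ with $1+\lambda cb>0$, set
\[
\gamma=\frac{\ln(1+\lambda cb)}{cb},
\]
with $\gamma=\lambda$ if $cb=0$. Build a maneuver in three phases. First,
execute $\Phi_{\rho\theta}$ by a smooth open-loop input of size $O(\rho)$.
Next, apply
\[
u_i=\gamma\,\omega(s)\big(y_j-h_j(\Phi_{\rho\theta}(0))\big),
\]
with all other inputs zero, where $\omega\ge0$ is a fixed bump of integral
one. Finally, reverse the first phase.

The trajectory from zero rests during the second phase, with zero input, so
property 1) holds. During that phase,
\[
W_\rho=D\Phi_{\rho\theta}(0)\,(I+\lambda'bc),
\]
where $\lambda'$ moves monotonically from $0$ to $\lambda$. With
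$\lambda_*=\min\{1,1+\lambda cb\}$, a positive element of $\F$, we have
$|\gamma|\le|\lambda|/\lambda_*$, $1+\lambda'cb\ge\lambda_*$ and
\[
(I+\lambda'bc)^{-1}=I-\frac{\lambda'}{1+\lambda'cb}\,bc .
\]
The transition matrices of the other two phases are $I+O(\rho)$. So
property 2) holds as well. Since $W_\rho(1)=I+\lambda bc$, the claim
follows.

To check (i) of Lemma \ref{rank}, multiply $\zeta$ and $\nu$ by powers of
$\rho$ so that they are analytic and nonzero at $\rho=0$. By Lemma
\ref{words}, for suitable $i,j,k$ the analytic germ
\[
F(\rho,\theta)=\big(\zeta(\rho)b_i(\theta)\big)
\big(c_j(\theta)\nu(\rho)\big)
\]
is nonzero. The points $(\rho,\rho\theta)$ with $\rho>0$ small and
$\Vert\theta\Vert<1$ fill an open set. Hence $F(\rho,\rho\theta)$ is a
nonzero element of $\F$ for some fixed $\theta$. Condition (ii) follows in
the same way from item 4) of Lemma \ref{words}. Lemma \ref{rank} now gives
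a short loop with
\begin{equation}
W_\rho(1)=\rho I. \label{mono}
\end{equation}
Fix this loop and its exponent $q$, and put $Q=5q+1$ and $N=7q+2$.

\emph{Step 3: the nonlinear estimate.} Run the loop on an interval of
length $\tau\le1$, starting from a state of norm at most $\rho^Q$. In the
time $s$, the error $e=x-\bar x_\rho$ satisfies
\begin{equation}
e(s)=W_\rho(s)e(0)+\int_0^sW_\rho(s)W_\rho(s')^{-1}\psi(s')\,\dd s',
\label{voc}
\end{equation}
where $\psi$ is the sum of the linearization remainder and $\tau\phi$. The
nominal closed-loop field is
\[
G(x)\big(\bar u_\rho+K_\rho(h(x)-h(\bar x_\rho))\big),
\]
whose second derivatives near zero are $O(\rho^{-q})$. As long as
$\Vert e\Vert\le2\rho^{Q-q}$, we have $x=O(\rho)$, and (\ref{high}) gives
\[
\Vert\psi\Vert=O\big(\rho^{2Q-3q}+\rho^N\big)=O\big(\rho^{Q+2q+1}\big).
\]
The integral in (\ref{voc}) is then $O(\rho^{Q+1})$, while the first term
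has norm at most $\rho^{Q-q}$. For small $\rho$, the bound
$\Vert e\Vert<2\rho^{Q-q}$ therefore persists on $[0,1]$. By (\ref{mono}),
the final state satisfies
\begin{equation}
\Vert e(1)\Vert=O(\rho^{Q+1})\le(2^{-\alpha}\rho)^Q \label{next}
\end{equation}
for small $\rho$. Throughout the run,
\begin{equation}
x=O(\rho),\quad\tau u=\bar u_\rho+O(\rho^{Q-2q})=O(\rho). \label{size}
\end{equation}
All constants are uniform over the initial states and drifts considered.

\emph{Step 4: the controller.} Put $\rho_k=2^{-\alpha k}$. Choose $k_0$ so
large that, for all $k\ge k_0$, Step 3 applies to
$(\rho,\tau)=(\rho_k,\tau_k)$ and gives $\Vert x\Vert\le\varepsilon$. On
$[0,t_{k_0}]$, repeatedly run the maneuver of Lemma \ref{contract} with
radius $R$ and accuracy $\min\{R,\varepsilon/2,\rho_{k_0}^Q\}$, on equal
intervals whose length satisfies $\tau\kappa(R+1)^N\le\delta$. Then
$\Vert x(t)\Vert\le\Vert x(0)\Vert+\varepsilon$ on $[0,t_{k_0}]$, the input
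is uniformly bounded there, and $\Vert x(t_{k_0})\Vert\le\rho_{k_0}^Q$.

For $k\ge k_0$, run the short loop with $\rho=\rho_k$ on $[t_k,t_{k+1}]$.
By (\ref{next}) and induction, $\Vert x(t_k)\Vert\le\rho_k^Q$. On this
interval, both $T-t$ and $\tau_k$ are comparable to $2^{-k}$. So
(\ref{size}) proves (\ref{X}) and (\ref{U}). The gains are
$O(\rho_k^{-q}/\tau_k)=O((T-t)^{-\alpha q-1})$, and
$\alpha q+1\le\alpha N$.
\end{pf}

\section{Examples}

Consider first the nonholonomic integrator with one saturating sensor,
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1u_2-x_2u_1,
\]
and $y=\tanh x_3$. The functions $h$, $f_1h=-x_2/\cosh^2x_3$ and
$f_2h=x_1/\cosh^2x_3$ separate points and have independent differentials.
Thus Assumption \ref{as} and (\ref{Gh}) hold. By Theorem \ref{th2}, a
memoryless linear feedback of this one scalar drives all three states to
zero at time $T$, from every initial condition and under every drift
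(\ref{growth}).

Consider next the chained system of \cite{ZZFL}, with $r\ge2$:
\begin{equation}
\left\{
\begin{array}{l}
\dot x_0=u_1,\\
\dot x_i=u_1x_{i+1}+\phi_i,\quad i=1,\ldots,r-1,\\
\dot x_r=u_2+\phi_r,\quad y=[x_0,x_1]^{\mathrm T}.
\end{array}\right. \label{chain}
\end{equation}
Here $\mathrm{ad}_{f_1}^kf_2=(-1)^k\partial_{r-k}$ and $f_1^kx_1=x_{k+1}$
for $k<r$, so Assumption \ref{as} holds. Theorem \ref{th2} gives a
second-order linear controller, whatever the value of $r$, that achieves
global prescribed-time convergence under every drift (\ref{growth}).

For the triangular drifts of \cite{ZZFL}, a scaling similar to the one used
there can replace condition (\ref{high}). The observer is then unnecessary
on bounded sets of initial states.

\begin{proposition}
For any $T,R,\kappa>0$, there is a controller (\ref{static}) for
(\ref{chain}) such that $x(t)=O((T-t)^2)$ and $u(t)=O(T-t)$ whenever
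$\Vert x(0)\Vert\le R$ and $|\phi_i|\le\kappa(|x_1|+\cdots+|x_i|)$ for
all $i$.
\end{proposition}

\begin{pf}
Let $(K_*,v_*)$ and $\delta$ be given by Lemma \ref{contract} for radius
$1$ and accuracy $4^{-r}$. On $[t_k,t_{k+1}]$, put $\rho=4^{-k}$,
$s=(t-t_k)/\tau_k$, $z_0=x_0/\rho$ and $z_i=x_i/\rho^{r+1-i}$ for $i\ge1$.
Apply
\[
u=\rho\tau_k^{-1}\big(K_*(s)[z_0,z_1]^{\mathrm T}+v_*(s)\big).
\]
Then $z$ obeys (\ref{man}) with
$|d_i|\le\tau_k\kappa(|z_1|+\cdots+|z_i|)$. There is thus a $k_0$ such
that, for $k\ge k_0$, $\Vert d\Vert\le\delta$ whenever $\Vert z\Vert\le2$.
If $\Vert z\Vert\le1$ at the start of such an interval, then
$\Vert z\Vert\le2$ throughout and $\Vert z\Vert\le4^{-r}$ at its end.
Passing from $\rho$ to $\rho/4$ multiplies $\Vert z\Vert$ by at most $4^r$,
so the argument repeats. It gives $x=O(4^{-k})$ and $u=O(2^{-k})$. The
starting condition $\Vert x(t_{k_0})\Vert\le4^{-rk_0}$ is achieved as in
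Step 4 of the proof of Theorem \ref{th3}.
\end{pf}

\section{Conclusion}

For controllable and observable analytic nonholonomic systems, memoryless
linear output feedback was shown to approximate arbitrary flows on compact
sets. Under linear growth of the vector fields, this led to a global
prescribed-time linear controller that tolerates unstructured drifts with
unknown linear growth rates. For drifts that vanish to sufficiently high
order, it led to a semiglobal memoryless controller with vanishing inputs.
Both controllers use exact knowledge of $f_i$ and $h$ and noise-free
measurements, and their gains are not given in closed form. It remains open
whether, for every nominal system in this class, a single linear controller
can give global convergence and vanishing inputs together.

\end{document}
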